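# A SHORT PROOF OF WRIGHT'S ERROR BOUND FOR CHOLESKY FACTORIZATION WITH SKIPPED PIVOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many interior-point codes for linear programming solve their normal equations by a Cholesky factorization that skips small pivots. S. J. Wright bounded the energy-norm error of the computed solution by means of perturbation theory for invariant subspaces. We prove his theorem with one induction and one orthogonal projection. We keep his scaling of the matrix, his backward error model, and his assumption that roundoff does not change the set of skipped pivots. His assumptions on a gap in the spectrum and on the size of the inverse factor are not needed. The bound that we obtain implies his, holds for consistent positive semidefinite systems, and can be attained within the error model.

**Key words.** Cholesky factorization, pivot skipping, orthogonal projection, error analysis, interior-point methods

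**AMS subject classifications.** 65F05, 65G50, 90C05

## 1. Introduction.

Each iteration of a primal-dual method for linear programming can be reduced to a linear system with coefficient matrix $AD^2A^T$, where $A$ is the constraint matrix and $D$ is diagonal. Near the solution of a degenerate problem, this matrix may be so close to singular that its Cholesky factorization fails in floating-point arithmetic. A common remedy is to omit every elimination step whose pivot is at most a threshold $\epsilon$, and to set the corresponding unknown to zero. The resulting vector can be far from the exact solution, yet it usually gives a good search direction.

Wright [10] explained this behavior by measuring the error in the energy norm. For a system $Mz=r$ with exact Cholesky factor $L$ and computed solution $\hat z$, his main result [10, Theorem 4.2] bounds $\|L^T(\hat z-z)\|$. The proof treats the modified factor $\tilde L$ as the exact factor of a perturbed matrix. It then carries estimates from $L$ to $\tilde L$ and back by comparing the dominant invariant subspaces of the two matrices, which requires a gap in the spectrum of $M$. The argument rests on six auxiliary results and on two perturbation theorems from Stewart and Sun [9]. We know of no other proof in the literature.

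In this paper, we show that the two factors need not be compared. In section 2, we observe that each skipped row of $L$ lies within $\epsilon^{1/2}$ of the span of the accepted rows. In section 3, we split the error into its components in this span and orthogonal to it, and read off Wright's theorem. The whole proof consists of Lemma 2.1, Theorem 3.1, and Corollary 3.2, and it uses only elementary linear algebra. Section 4 applies the bound to the interior-point step, and section 5 discusses sharpness and the remaining assumptions.

The ingredients are known. The correspondence between Cholesky elimination on a Gram matrix and Gram–Schmidt orthogonalization of the underlying vectors is classical; see Epperly [4, section 2.6] and Shabat [8] for recent accounts. Discarding a vector that lies near the span of those already accepted is the basis of Heath's method for rank-deficient least squares [6] (see also Foster and Davis [5]). It is also the approximate linear dependence test of Engel, Mannor, and Meir [3]. Lemma 2.1 is the standard estimate for such a test. Splitting the error of a perturbed Galerkin method into an approximation part and a consistency part is familiar from the lemmas of Céa and Strang [2]. Our contribution is to show that these ideas are enough to prove, and to strengthen, Wright's theorem.

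Within [10], the closest step to our argument is Theorem 3.3, where a Schur complement is used to bound each column of a remainder by the square root of a skipped pivot. More recently, Bucci, Nakatsukasa, and Park [1] analyzed a truncated Cholesky factorization within the Nyström method. They use diagonal pivoting, and they bound the error of a low-rank approximation rather than that of a linear solve.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\mathbf u$ for the unit roundoff. Index sets used as subscripts select subvectors and submatrices. The eigenvalues of the $m\times m$ matrix $M$ are $\sigma_1^2\ge\cdots\ge\sigma_m^2$, with $\sigma_i\ge0$, and we set $\sigma_{m+1}=0$. As in [10], $\bar\epsilon=2m^2\epsilon$.

## 2. Pivot skipping in exact arithmetic.

Let $M$ be symmetric positive semidefinite, scaled as in [10] so that its largest diagonal element is 1. Fix any factor $G\in\mathsf R^{m\times n}$ of $M$, so that

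$$M=GG^T,\qquad \max_i M_{ii}=1. \tag{2.1}$$

In Wright's setting, $M$ is positive definite and $G=L$. His algorithm can be written as follows.

ALGORITHM **modchol**.

Given $\epsilon\in(0,1)$, set $M^{(0)}\leftarrow M$, $\tilde L\leftarrow0$, $\mathcal J\leftarrow\emptyset$;
**for** $i=1,2,\ldots,m$
  **if** $M^{(i-1)}_{ii}\le\epsilon$
    add $i$ to $\mathcal J$;
  **else**
    $\tilde L_{ji}\leftarrow M^{(i-1)}_{ji}\big/\big(M^{(i-1)}_{ii}\big)^{1/2}$ for $j\ge i$;
  in either case, $M^{(i)}_{jk}\leftarrow M^{(i-1)}_{jk}-\tilde L_{ji}\tilde L_{ki}$ for $j,k>i$.

Let $\mathcal K$ be the complement of the final set $\mathcal J$, that is, the set of accepted indices. It is nonempty because $\epsilon<1$. On the rows and columns in $\mathcal K$, the algorithm is an ordinary Cholesky factorization with positive pivots. Hence $M_{\mathcal{KK}}=\tilde L_{\mathcal{KK}}\tilde L_{\mathcal{KK}}^T$ is positive definite, and we can define

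$$\tau=\|\tilde L_{\mathcal{KK}}^{-1}\|=\|M_{\mathcal{KK}}^{-1}\|^{1/2}. \tag{2.2}$$

Denote the columns of $G^T$ by $g_1,\ldots,g_m$, and let $P$ be the orthogonal projector onto

$$\mathcal V=\operatorname{span}\{g_i: i\in\mathcal K\}.$$

We need just one fact about the skipped pivots.

LEMMA 2.1. *If* (2.1) *holds, then for every $z\in\mathsf R^m$ we have*

$$\|(I-P)G^Tz\|\le(|\mathcal J|\epsilon)^{1/2}\|z_{\mathcal J}\|. \tag{2.3}$$

*Proof.* We run the Gram–Schmidt process alongside **modchol**. Starting from $v_j^{(0)}=g_j$, set

$$q_i=\begin{cases}v_i^{(i-1)}\big/\big(M_{ii}^{(i-1)}\big)^{1/2}, & i\in\mathcal K,\\ 0,& i\in\mathcal J,\end{cases}\qquad v_j^{(i)}=v_j^{(i-1)}-\tilde L_{ji}q_i\quad(j>i). \tag{2.4}$$

We claim that

$$\big(v_j^{(i)}\big)^Tv_k^{(i)}=M^{(i)}_{jk}\quad\text{and}\quad g_j-v_j^{(i)}\in\mathcal V\qquad(j,k>i). \tag{2.5}$$

This is true for $i=0$, and a skipped step changes nothing. At an accepted step, the inductive hypothesis and $g_i\in\mathcal V$ show that $q_i$ is a unit vector in $\mathcal V$ with $q_i^Tv_j^{(i-1)}=\tilde L_{ji}$. The update (2.4) therefore subtracts $\tilde L_{ji}\tilde L_{ki}$ from the inner product of the $j$th and $k$th vectors, and changes each vector by an element of $\mathcal V$. This proves (2.5).

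For $j\in\mathcal J$, it follows that $\|v_j^{(j-1)}\|^2=M_{jj}^{(j-1)}\le\epsilon$ and $(I-P)g_j=(I-P)v_j^{(j-1)}$. For $j\in\mathcal K$, we have $(I-P)g_j=0$. Thus

$$(I-P)G^Tz=(I-P)w,\qquad\text{where}\quad w=\sum_{j\in\mathcal J}z_jv_j^{(j-1)}, \tag{2.6}$$

and the result follows from

$$\|w\|\le\epsilon^{1/2}\sum_{j\in\mathcal J}|z_j|\le(|\mathcal J|\epsilon)^{1/2}\|z_{\mathcal J}\|.\qquad∎ \tag{2.7}$$

## 3. The error in the computed solution.

Let $z$ satisfy $Mz=r$. The pivot-skipping method sets the unknowns in $\mathcal J$ to zero and solves the equations in $\mathcal K$ for the others. We adopt the description of the computed vector $\hat z$ that is assumed in [10, Theorem 4.2], namely,

$$(M_{\mathcal{KK}}+E^{\mathbf u})\hat z_{\mathcal K}=(r+Gf+e)_{\mathcal K},\qquad\hat z_{\mathcal J}=0. \tag{3.1}$$

The matrix $E^{\mathbf u}$ accounts for roundoff in forming $M$, in the factorization, and in the triangular solves. The error in the right-hand side has a structured part $Gf$ and an unstructured part $e$. The index sets in (3.1) are those of section 2; this is Wright's assumption that roundoff does not change which pivots are skipped.

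THEOREM 3.1. *Suppose that* (2.1) *holds, that $Mz=r$, and that $\hat z$ satisfies* (3.1)*, where $\mathcal J$ is the set produced by* **modchol** *in exact arithmetic. Then*

$$\|G^T(\hat z-z)\|^2\le|\mathcal J|\,\epsilon\,\|z_{\mathcal J}\|^2+\big(\|f\|+\tau\|e\|+\tau\|E^{\mathbf u}\|\,\|\hat z\|\big)^2. \tag{3.2}$$

*Proof.* Let $B$ be the matrix with columns $g_i$, $i\in\mathcal K$. Then $M_{\mathcal{KK}}=B^TB$ and $G^T\hat z=B\hat z_{\mathcal K}$. Since $r=GG^Tz$, the system (3.1) reads

$$B^TB\hat z_{\mathcal K}=B^T(G^Tz+f)+e_{\mathcal K}-E^{\mathbf u}\hat z_{\mathcal K}.$$

The matrix $H=B(B^TB)^{-1}$ satisfies $HB^T=P$. It also satisfies $H^TH=M_{\mathcal{KK}}^{-1}$, so $\|H\|=\tau$. Multiplying the system by $H$ and subtracting $G^Tz$ from both sides, we obtain

$$G^T(\hat z-z)=-(I-P)G^Tz+\big[Pf+H(e_{\mathcal K}-E^{\mathbf u}\hat z_{\mathcal K})\big]. \tag{3.3}$$

The first term on the right is orthogonal to $\mathcal V$ and is bounded by Lemma 2.1. The term in brackets lies in $\mathcal V$ and has norm at most $\|f\|+\tau\|e\|+\tau\|E^{\mathbf u}\|\,\|\hat z\|$. The Pythagorean theorem gives (3.2). ∎

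Wright's theorem follows by enlarging the coefficients in (3.2).

COROLLARY 3.2 (Wright [10, Theorem 4.2]). *In Theorem* 3.1*, let $M$ be positive definite, let $G=L$ be its Cholesky factor, and suppose that $\|E^{\mathbf u}\|\le c\mathbf u$. Set $\delta_1=m\max(c,m)$. Then for every $p\in\{1,\ldots,m\}$ we have*

$$\begin{aligned}\|L^T(\hat z-z)\|\le{}&\delta_1\big[\sigma_p^{-2}(\tau\mathbf u+\bar\epsilon^{1/2})+\sigma_{p+1}\big]\|\hat z\|+\delta_1\big[\sigma_p^{-2}\bar\epsilon^{1/2}+\sigma_{p+1}\big]\|z\|\\&+\delta_1\big(\sigma_p^{-4}+\tau\sigma_{p+1}\sigma_p^{-1}\big)\|f\|+\delta_1\tau\sigma_p^{-1}\|e\|.\end{aligned} \tag{3.4}$$

*If $\mathcal J=\emptyset$, then*

$$\|L^T(\hat z-z)\|\le\tau c\mathbf u\,\sigma_1\|\hat z\|+\|f\|+\tau\|e\|. \tag{3.5}$$

*Proof.* From (3.2), we have

$$\|L^T(\hat z-z)\|\le\tau c\mathbf u\|\hat z\|+(|\mathcal J|\epsilon)^{1/2}\|z_{\mathcal J}\|+\|f\|+\tau\|e\|. \tag{3.6}$$

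Since $\sigma_p^2\le\operatorname{trace}M\le m$, the number $\omega=m\sigma_p^{-2}$ is at least 1. Multiply the four terms on the right of (3.6) by $\omega$, $\omega$, $\omega^2$, and $\omega^{1/2}$, respectively, and use $|\mathcal J|\epsilon\le\bar\epsilon$. Each product is at most the corresponding term of (3.4). If $\mathcal J=\emptyset$, the second term of (3.6) vanishes, and (3.5) follows from $\sigma_1^2\ge\max_iM_{ii}=1$. ∎

The bounds (3.4) and (3.5) are (4.10) and (4.11) of [10]. There, $c\mathbf u$ is written $\delta_{\mathbf u}$, and $\delta_1$ is a generic constant, nominally at most cubic in $m$, into which powers of $\sigma_1\le m^{1/2}$ are absorbed. The usual analysis of the factorization and triangular solves [7, Chapter 10] gives $c=O(m^2)$ under the scaling (2.1), in which case our explicit $\delta_1$ is $O(m^3)$. The statement in [10] has the further hypotheses

$$\sigma_p^2-\sigma_{p+1}^2>5\bar\epsilon^{1/2},\qquad\sigma_{p+1}^2\le\sigma_p^2/10,\qquad\tau\bar\epsilon^{1/2}=\delta_1,$$

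none of which we have used.

Wright also proves an exact-arithmetic bound in terms of the modified factor: $\|\tilde L^T(\tilde z-z)\|\le(m\epsilon)^{1/2}\|z_{\mathcal J}\|$, where $\tilde z$ is the solution obtained without roundoff [10, Theorem 3.4]. Although we did not need this bound above, it comes from the same construction.

PROPOSITION 3.3. *Suppose that* (2.1) *holds, that $Mz=r$, and that $M_{\mathcal{KK}}\tilde z_{\mathcal K}=r_{\mathcal K}$ and $\tilde z_{\mathcal J}=0$. Then*

$$\|\tilde L^T(\tilde z-z)\|^2+\|G^T(\tilde z-z)\|^2\le|\mathcal J|\,\epsilon\,\|z_{\mathcal J}\|^2. \tag{3.7}$$

*Proof.* By (3.3) with no perturbations, together with (2.6), we have $G^T(\tilde z-z)=-(I-P)w$. Summing the updates (2.4) gives

$$g_j=\sum_{i<j}\tilde L_{ji}q_i+v_j^{(j-1)},$$

where the last term equals $\tilde L_{jj}q_j$ if $j\in\mathcal K$. With $Q=[q_1,\ldots,q_m]$, we therefore have $G^Tz=Q\tilde L^Tz+w$ and $G^T\tilde z=Q\tilde L^T\tilde z$. It follows that

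$$Q\tilde L^T(\tilde z-z)=G^T(\tilde z-z)+w=Pw.$$

The same sums give $B=Q_{\cdot\mathcal K}\tilde L_{\mathcal{KK}}^T$. Since $B^TB=\tilde L_{\mathcal{KK}}\tilde L_{\mathcal{KK}}^T$, the columns of $Q_{\cdot\mathcal K}$ are orthonormal. The rows of $\tilde L^T$ indexed by $\mathcal J$ are zero, so $\|\tilde L^T(\tilde z-z)\|=\|Pw\|$. The left-hand side of (3.7) thus equals $\|w\|^2$, and (2.7) completes the proof. ∎

## 4. Application to the interior-point step.

In the interior-point setting, $M=\rho AD^2A^T$, where the scalar $\rho$ enforces the scaling in (2.1). The vector $z$ is the dual step $\Delta\pi$, and $\hat z$ is its computed value $\widehat{\Delta\pi}$. Theorem 3.1 allows us to take $G=\rho^{1/2}AD$ directly.

Let $\mu$ be the duality measure, and let the constants in the order notation depend on the problem data and dimensions. We assume (3.1) and the estimates used in [10, section 5]:

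$$\rho=\Theta(\mu),\qquad\|\Delta\pi\|,\ \|\widehat{\Delta\pi}\|=O(\mu),\qquad\|E^{\mathbf u}\|,\ \|f\|=O(\mathbf u),\qquad\|e\|=O(\mu\mathbf u). \tag{4.1}$$

(The estimate of $\widehat{\Delta\pi}$ is supported in [10] by experiment, and it remains an assumption here.) Set

$$\eta=\epsilon^{1/2}+\tau\mathbf u+\mu^{-1}\mathbf u.$$

Theorem 3.1 gives $\|G^T(\widehat{\Delta\pi}-\Delta\pi)\|=O(\mu\eta)$. Since $\|G\|\le m^{1/2}$, we obtain

$$\|DA^T(\widehat{\Delta\pi}-\Delta\pi)\|=O(\mu^{1/2}\eta),\qquad\|AD^2A^T(\widehat{\Delta\pi}-\Delta\pi)\|=O(\eta). \tag{4.2}$$

The first estimate governs the steplength. It improves on [10, (5.28)], which has $\eta+\mu$ in place of $\eta$. The second governs the error in the primal residual. With Wright's choice $\epsilon=100\mathbf u$ and his assumption $\tau=O(\epsilon^{-1/2})$, it becomes $O(\mathbf u^{1/2}+\mu^{-1}\mathbf u)$, a bound that requires a separate calculation in [10, (5.42)–(5.47)].

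## 5. Comments.

First, no coefficient in (3.2) can be reduced within the model (3.1). Let $m\ge3$ and $1\le t<\epsilon^{-1/2}$, and take

$$g_1=(1,0,0)^T,\qquad g_2=(0,t^{-1},0)^T,\qquad g_j=(0,0,\epsilon^{1/2})^T\quad(j\ge3).$$

Then $\mathcal K=\{1,2\}$ and $\tau=t$. For $\phi,\psi\ge0$ and $0\le\theta<t^{-2}$, choose

$$z=(0,0,1,\ldots,1)^T,\quad f=(0,\phi,0)^T,\quad e=(0,\psi,0,\ldots,0)^T,\quad E^{\mathbf u}=\operatorname{diag}(0,-\theta).$$

The solution of (3.1) has $\hat z_1=0$ and $(t^{-2}-\theta)\hat z_2=t^{-1}\phi+\psi$. Therefore

$$G^T(\hat z-z)=\big(0,\ \phi+t\psi+t\theta\|\hat z\|,\ -(m-2)\epsilon^{1/2}\big)^T,$$

and (3.2) holds with equality.

Second, Theorem 3.1 holds for every solution $z$ of a consistent semidefinite system. It therefore applies to consistent normal equations in which $A$ has dependent rows. That case appears in the experiments of [10, section 6] but is excluded from the analysis there.

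Finally, we have retained the assumption that roundoff does not change $\mathcal J$. It enters only through Lemma 2.1. The identity (3.3) holds for any partition of the indices for which $M_{\mathcal{KK}}$ is nonsingular. For such a partition, (3.2) remains true with $\tau=\|M_{\mathcal{KK}}^{-1}\|^{1/2}$ and with $\epsilon$ replaced by $\max_{j\in\mathcal J}\|(I-P)g_j\|^2$. We do not claim that this quantity is of order $\epsilon$ when the skipping decisions differ from those of exact arithmetic.
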